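\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{GLIDE: Upload-Optimal Deterministic Federated Learning with Gap-Led Device Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazy aggregation reduces the traffic of federated learning (FL) by letting devices skip uploads. The convergence theorem of AQUILA, due to Zhao et al., gives $\mathcal O(L\Delta/\epsilon^2)$ rounds on smooth non-convex problems with initial gap $\Delta$. It needs an assumption on the quantization errors produced during the run, and it does not guarantee that any upload is skipped. This paper presents GLIDE (gap-led inertial device selection), a deterministic quantized method that needs no such assumption. Let $L$ be the mean smoothness constant of the $M$ devices, and let $\ell\le L$ be the mean bound on their negative curvature. For small $\epsilon$, GLIDE finds an $\epsilon$-stationary point in $\mathcal O(\min\{L,\sqrt{ML\ell}\}\Delta/\epsilon^2)$ rounds with $\mathcal O((M\ell+\sqrt{ML\ell})\Delta/\epsilon^2)$ uploads in total. The best deterministic upload bound known to us is larger by a factor $\min\{\sqrt M,\sqrt{L/\ell}\}$. We prove a corresponding linear rate under the Polyak-{\L}ojasiewicz condition. We also show that, in high dimension, the non-convex upload bound is optimal up to a constant among deterministic protocols, and among randomized ones when $\ell\le L/M$.
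\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning trains one model on data that stay on many devices \cite{fedavg}. Each upload is a vector as long as the model, so the uplink is often the scarcest resource of the system.

Lazy aggregation saves uploads by reusing old ones. In LAG \cite{lag}, a device stays silent while its gradient is close to the copy held by the server, and LAQ \cite{laq} adds quantization. Zhao et al.\ \cite{aquila} proposed AQUILA, which pairs a simpler skipping rule with an adaptive deterministic quantizer. Richt\'arik et al.\ \cite{3pc} obtained the rate of gradient descent for compressed lazy aggregation under standard assumptions, and noted how difficult it is to estimate the frequency of skipping.

In the worst case, these guarantees charge an upload to every device in every round. Random sampling of devices does better \cite{page,rapgrad}, and oracle lower bounds show that a server which picks devices deterministically without consulting them cannot keep up \cite{ws}. Those bounds leave room for lazy methods, in which every device sees the new model before the uploaders are chosen.

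We use this room by changing what a device monitors. Each device keeps a lower model of its loss and reports how far the loss lies above that model. An old gradient may be far from the current one and still define a valid and nearly tight lower model, in which case it need not be replaced. Our contributions are as follows.
\begin{itemize}
\item We propose GLIDE, whose selection rule and quantizer are both deterministic, and in which at most $b$ devices upload per round for any prescribed $b$.
\item We bound its rounds, uploads and bits in the generally non-convex case and under the Polyak-{\L}ojasiewicz (P{\L}) condition, with no assumption on quantization errors. Once $M\ge L/\ell$, the leading term of the upload count does not depend on $L$.
\item We prove matching lower bounds in the non-convex case. They also show that the gain disappears if the devices send no reports.
\end{itemize}

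\section{Background and Related Works}
A server and $M$ devices minimize
\begin{equation}
f(\theta)=\frac1M\sum_{m=1}^M f_m(\theta),\qquad\theta\in\mathbb R^d,
\end{equation}
where only device $m$ can evaluate $f_m$ and $\nabla f_m$. Norms are Euclidean, and $\theta$ is \emph{$\epsilon$-stationary} if $\|\nabla f(\theta)\|\le\epsilon$. As in \cite{aquila}, the downlink is not charged. The symbols $c$, $C$ and $\mathcal O(\cdot)$ refer to universal constants.

\begin{definition}[Curvature constants]\label{def:curv}
Numbers $0<\ell_m\le L_m$ are curvature constants of $f_m$ if $\nabla f_m$ is $L_m$-Lipschitz and $f_m+\frac{\ell_m}{2}\|\cdot\|^2$ is convex. We write
\[
L=\frac1M\sum_mL_m,\qquad \ell=\frac1M\sum_m\ell_m,\qquad\kappa=\frac L\ell .
\]
\end{definition}
The choice $\ell_m=L_m$ is always valid, so this asks for nothing beyond the local smoothness assumed in \cite{aquila}. A small $\ell$ means that the negative curvature of the losses is weak compared with their positive curvature.

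In AQUILA, a device skips round $k$ if the squared norms of its quantized innovation and its quantization error sum to at most $\frac{\beta}{\alpha^2}\|\theta^k-\theta^{k-1}\|^2$, where $\alpha$ is the step size. Theorem~2 and Corollary~1 of \cite{aquila} state an $\mathcal O(1/(\alpha\epsilon^2))$ round bound, and Theorem~3 states the rate $(1-\alpha\mu)^K$ under the $\mu$-P{\L} condition. Here $1/\alpha$ is at least the smoothness constant of $f$, which equals $L$ in the worst case. Both results use Assumption~3 of \cite{aquila}, which bounds the total quantization error by a multiple of the error of the skipped devices.

\begin{table}[ht]
\centering
\caption{Worst-case cost of an $\epsilon$-stationary point for $L_m=L$ and $\ell_m=\ell$. Leading terms, in units of $\Delta/\epsilon^2$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Method & Deterministic & Total uploads\\
\midrule
AQUILA \cite{aquila}, under its Assumption 3 & yes & $ML$\\
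CLAG \cite{3pc}, EF21 \cite{ef21} & yes & $ML$\\
Accelerated proximal method \cite{accnc} & yes & $M\sqrt{L\ell}$, up to a logarithm\\
RapGrad \cite{rapgrad} & no & $M\ell+\sqrt{ML\ell}$, up to a logarithm\\
PAGE \cite{page,condat} & no & $L+\sqrt{ML\ell}$\\
\midrule
\textbf{GLIDE} (Corollary~\ref{cor}) & yes & $M\ell+\sqrt{ML\ell}$\\
\textbf{Lower bound} (Theorem~\ref{thm:lb}) & yes & $M\ell+\sqrt{ML\ell}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related works on upload complexity.}
Table~\ref{tab} lists the closest guarantees. For finite-sum methods it counts one component gradient as one upload. Lower bounds are known when the server chooses which component to query. See \cite{ws} for convex sums, \cite{zhougu} for weakly convex sums, \cite{ekz} for deterministic non-convex methods, and \cite{peng} for the tight randomized bound $\sqrt M L\Delta/\epsilon^2$ at $\ell=L$. These bounds count evaluations, so they do not apply when all devices evaluate and only a few upload.

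\textbf{Related works on the techniques.}
Incrementally refreshed lower models come from SDCA \cite{sdca} and MISO \cite{miso}, and accepting or rejecting a trial point is the scheme of proximal bundle methods \cite{kiwiel}. Selecting blocks by their duality gaps was studied for convex problems in \cite{osokin,dunner}. The greedy rule of \cite{dunner} is the closest precursor of ours. The outer acceleration follows \cite{guler,catalyst}, and the reduction to strongly convex subproblems follows \cite{accnc,rapgrad}. The usual analysis of such nested schemes loses a logarithm in each subproblem. To our knowledge, the deterministic upload bounds, the amortization that avoids this loss (Lemma~\ref{lem:warm}), and the lower bounds for protocols with reports are new.

\section{Gap-Led Device Selection with Adaptive Quantization}
GLIDE approximately solves a sequence of problems
\begin{equation}\label{eq:sub}
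D^*=\min_x\Big\{F(x)+\frac\lambda2\|x-y\|^2\Big\},\qquad F(x)=f(x)+\ell\|x-z\|^2,
\end{equation}
each to a tolerance $\tau>0$. We call $z$ the \emph{anchor} and $y$ the \emph{center}. The function $F$ is $\ell$-strongly convex and $3L$-smooth. Given a cap $b\in\{1,\dots,M\}$ on the uploads per round, we set
\begin{equation}\label{eq:par}
\lambda=\max\Big\{\ell,\frac{18bL}{M}\Big\},\qquad N=\big\lceil4\sqrt{\lambda/\ell}\,\big\rceil,\qquad w_m=\frac{L_m+L}{2L}.
\end{equation}
Note that $w_m\ge\frac12$ and $\sum_mw_m=M$.

\subsection{Device selection criterion}
\begin{definition}[Lower model and gap]
A lower model of $f_m$ is a function
\[
A_m(x)=c_m+\ip{q_m}{x}-\frac{\ell_m+\ell}{2}\|x\|^2
\]
with $A_m\le f_m$ on $\mathbb R^d$. Its gap is $\gamma_m=f_m-A_m$, and $\gamma=\frac1M\sum_m\gamma_m$ is the mean gap.
\end{definition}
Device $m$ stores $c_m$ and $q_m$, and the server stores $q=\frac1M\sum_mq_m$. The function
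\[
A(x)=\frac1M\sum_mA_m(x)+\ell\|x-z\|^2=F(x)-\gamma(x)
\]
is affine with slope $g=q-2\ell z$. Replacing $F$ by $A$ in \eqref{eq:sub} gives the minimizer and the value
\begin{equation}\label{eq:dual}
x=y-\frac g\lambda,\qquad D=A(y)-\frac{\|g\|^2}{2\lambda},\qquad\text{with}\quad D\le D^*\le D+\gamma(x).
\end{equation}
The first inequality holds because $A\le F$. The second follows by evaluating the objective of \eqref{eq:sub} at $x$.

In one \emph{round}, the server broadcasts $x$ and each device reports the integer $r_m=\lfloor\gamma_m(x)/\tau\rfloor$. If $\sum_mr_m\le M$, then $\gamma(x)\le2\tau$ and the server \emph{accepts} $x$. Otherwise it \emph{rejects} $x$ and solves the fractional knapsack problem
\begin{equation}\label{eq:knap}
\max\Big\{\sum_ms_mr_m:\ s\in[0,1]^M,\ \sum_ms_mw_m\le\frac b2\Big\}.
\end{equation}
It does so by filling the budget with devices that have $r_m\ge1$, in decreasing order of $r_m/w_m$. The devices with $s_m>0$ are told $s_m$ and upload. All but the last of them have $s_mw_m\ge\frac12$, so there are at most $b$.

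\subsection{Quantization level}
Let $\mathcal Q$ round each coordinate to the nearest multiple of $2\sqrt{\ell\tau/d}$. Then $\|\mathcal Q(v)-v\|^2\le\ell\tau$. The resulting integers are sent in an Elias code, which spends $\mathcal O(\log(2+|n|))$ bits on an integer $n$. By Jensen's inequality, $\mathcal Q(v)$ costs
\begin{equation}\label{eq:bits}
\mathcal O\Big(d\log\Big(2+\frac{\|v\|^2}{\ell\tau}\Big)\Big)\ \text{bits}.
\end{equation}
A selected device uploads the quantized innovation $\Delta q_m=\mathcal Q(\nabla f_m(x)-\nabla A_m(x))$ and sets
\begin{equation}\label{eq:upd}
A_m(\cdot)\leftarrow A_m(\cdot)+s_m\Big(\gamma_m(x)-\frac\tau2+\ip{\Delta q_m}{\cdot-x}\Big).
\end{equation}
The server adds $\frac1M\sum_ms_m\Delta q_m$ to $q$. The initial models are
\begin{equation}\label{eq:init}
A_m(\cdot)=f_m(\theta^0)-\frac\tau2+\ip{\mathcal Q(\nabla f_m(\theta^0))}{\cdot-\theta^0}-\frac{\ell_m+\ell}{2}\|\cdot-\theta^0\|^2 .
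\end{equation}

\begin{lemma}\label{lem:valid}
Both \eqref{eq:init} and \eqref{eq:upd} produce lower models. Every selected device satisfies $\|\Delta q_m\|^2\le18Lw_m\gamma_m(x)$.
\end{lemma}
\begin{proof}
If $\|e\|^2\le\ell\tau$, then $\ip eh+\frac\ell2\|h\|^2\ge-\tau/2$ for all $h$. Together with Definition~\ref{def:curv}, this proves the claim for \eqref{eq:init}. The gap $\gamma_m$ is $\ell$-strongly convex, so the same inequality gives
\[
\gamma_m(\cdot)\ge\gamma_m(x)-\frac\tau2+\ip{\Delta q_m}{\cdot-x}.
\]
Hence the gap after \eqref{eq:upd} is at least $(1-s_m)\gamma_m\ge0$.

The gap is nonnegative and smooth with constant $L_m+\ell_m+\ell\le4Lw_m$. Therefore
\begin{equation}\label{eq:self}
\|\nabla\gamma_m(x)\|^2\le8Lw_m\gamma_m(x).
\end{equation}
A selected device has $\gamma_m(x)\ge\tau$, so its squared quantization error is at most $2Lw_m\gamma_m(x)$. The claim follows from $(\sqrt8+\sqrt2)^2=18$.
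\end{proof}

Algorithm~\ref{alg} groups the subproblems into epochs of $N$ accelerated steps. Epoch $j$ has an anchor $z^j$ and an accuracy $\sigma_j$. We call a schedule \emph{admissible} if $\sigma_j/2\le\sigma_{j+1}\le\sigma_j$ and $z^j=\theta^{\min\{j,j^*\}}$ for some $j^*\in\{0,1,\dots,\infty\}$. That is, the anchor follows the model until epoch $j^*$ and is frozen afterwards.

\begin{algorithm}[ht]
\caption{Communication Efficient FL with GLIDE}\label{alg}
\begin{algorithmic}[1]
\Require $\theta^0$, the cap $b$, the parameters \eqref{eq:par}, an admissible schedule.
\State With $\tau=\sigma_0/(2N)$, the devices form \eqref{eq:init} and upload $\mathcal Q(\nabla f_m(\theta^0))$, $b$ devices per round.
\For{epoch $j=0,1,\dots$}
\State $\tau\gets\sigma_j/(2N)$, \ $x_{-1}\gets\theta^j$, \ $x_0\gets\theta^j$.
\For{step $t=0,\dots,N-1$}
\State $y_t\gets x_t+\beta_t(x_t-x_{t-1})$, where $\beta_t=\max\{t-1,0\}/(t+2)$.
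\Repeat
\State The server broadcasts $x=y_t-(q-2\ell z^j)/\lambda$ and collects the reports $r_m$.
\State If $\sum_mr_m>M$, the devices selected by \eqref{eq:knap} upload, and $A_m$ and $q$ are updated.
\Until{$\sum_mr_m\le M$}
\State $x_{t+1}\gets x$.
\EndFor
\State $\theta^{j+1}\gets x_N$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Derivation and Analysis of GLIDE}
The analysis uses only the first two assumptions of \cite{aquila}.

\begin{assumption}\label{as1}
Each $f_m$ is smooth, with known curvature constants $\ell_m\le L_m$.
\end{assumption}
\begin{assumption}\label{as2}
The infimum $f^*$ of $f$ is finite, and $f(\theta^0)-f^*\le\Delta$.
\end{assumption}

The \emph{deficit} $E$ of a step is the value of $D^*-D$ when the step begins. We first bound the cost of a step by its deficit and then sum the deficits.

\begin{lemma}\label{lem:step}
A step with deficit $E$ has at most $\frac{32M}{b}\log(1+E/\tau)$ rejections. Each of its rounds uses $\mathcal O((bd+M)\log(M\kappa(2+E/\tau)))$ uplink bits.
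\end{lemma}
\begin{proof}
Consider a rejected point $x$. Let $\bar r>1$ be the mean report, and put
\[
V=\frac1M\sum_ms_m\gamma_m(x),\qquad h=\frac1M\sum_ms_m\Delta q_m .
\]
We have $\tau<\gamma(x)\le2\tau\bar r$. The constant vector with entries $b/(2M)$ is feasible in \eqref{eq:knap}, so
\[
V\ge\frac{b}{2M}\tau\bar r\ge\frac{b}{4M}\gamma(x).
\]
By the Cauchy-Schwarz inequality and Lemma~\ref{lem:valid},
\[
\|h\|^2\le\frac1{M^2}\Big(\sum_ms_mw_m\Big)\sum_m\frac{s_m\|\Delta q_m\|^2}{w_m}\le\frac{9bL}{M}V\le\frac\lambda2V .
\]
Before the update, $A(\cdot)+\frac\lambda2\|\cdot-y\|^2=D+\frac\lambda2\|\cdot-x\|^2$. The update adds $\ip h{\cdot-x}$ and a constant that is at least $V/2$. The new minimum $D^+$ therefore satisfies
\begin{equation}\label{eq:gain}
D^+-D\ge\frac V2-\frac{\|h\|^2}{2\lambda}\ge\frac V4\ge\frac{b}{16M}\gamma(x).
\end{equation}
By \eqref{eq:dual}, $\gamma(x)\ge\frac12(D^*-D+\tau)$. Each rejection thus multiplies $D^*-D+\tau$ by at most $1-\frac{b}{32M}$. This quantity starts at $E+\tau$ and never falls below $\tau$, which proves the first claim.

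By \eqref{eq:gain} and the acceptance test, $\gamma(x)\le16ME+2\tau$ in every round. Since $\gamma_m\le M\gamma$ and $w_m\le M$, the second claim follows from \eqref{eq:bits} and \eqref{eq:self}, with the reports also sent in an Elias code.
\end{proof}

For epoch $j$, write
\[
F_j=f+\ell\|\cdot-z^j\|^2,\qquad u^j=\arg\min F_j,\qquad G_j=F_j(\theta^j)-F_j(u^j)\ge\frac\ell2\|\theta^j-u^j\|^2 .
\]
We drop the index $j$ inside an epoch. Let $g_0$ be the slope of $A$ at the start of the epoch, and let $g_t$ be its slope when $x_t$ is accepted. For $t\ge1$ we have $g_t=\lambda(y_{t-1}-x_t)$ and
\begin{equation}\label{eq:cut}
F(\cdot)\ge F(x_t)-2\tau+\ip{g_t}{\cdot-x_t}.
\end{equation}
The next lemma is the standard estimate for inexact accelerated proximal steps \cite{guler,catalyst}.

\begin{lemma}\label{lem:epoch}
Every epoch satisfies
\[
F_j(\theta^{j+1})-F_j(u^j)\le\frac\ell8\|\theta^j-u^j\|^2+\sigma_j\le\frac{G_j}4+\sigma_j .
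\]
\end{lemma}
\begin{proof}
By \eqref{eq:cut}, every $x$ satisfies
\[
F(x_{t+1})\le F(x)+\frac\lambda2\big(\|x-y_t\|^2-\|x-x_{t+1}\|^2\big)+2\tau .
\]
Put $\alpha_t=\frac2{t+2}$, $\zeta_0=x_0$ and $\zeta_{t+1}=x_t+(x_{t+1}-x_t)/\alpha_t$. Then $y_t=(1-\alpha_t)x_t+\alpha_t\zeta_t$. Take $x=(1-\alpha_t)x_t+\alpha_tu$ and write $e_t=F(x_t)-F(u)$. Convexity gives
\[
\frac{e_{t+1}}{\alpha_t^2}\le\frac{1-\alpha_t}{\alpha_t^2}e_t+\frac\lambda2\big(\|u-\zeta_t\|^2-\|u-\zeta_{t+1}\|^2\big)+\frac{2\tau}{\alpha_t^2}.
\]
We have $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$. Summing over $t$ yields $e_N\le2\lambda\|u-x_0\|^2/(N+1)^2+2N\tau$. It remains to insert the values of $N$ and $\tau$.
\end{proof}

One step can have a deficit of order $G_j+\sigma_j$, while its tolerance is only $\sigma_j/(2N)$. Bounding the steps separately would cost a factor $\log N$. We show that the deficits of all the steps together are of the same order.

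\begin{lemma}\label{lem:warm}
Let $E_t$ be the deficit of step $t$ in epoch $j$ of an admissible schedule. Then
\[
\sum_{t=1}^{N-1}E_t\le5(G_j+\sigma_j),\qquad
E_0\le\begin{cases}2\tau+6\kappa G_0,&j=0,\\ 4\tau+22(G_{j-1}+\sigma_{j-1}),&j\ge1.\end{cases}
\]
\end{lemma}
\begin{proof}
Put $p_t=x_t-x_{t-1}$, $\omega_t=-\ip{g_t}{p_t}$ and $W_t=\sum_{i=1}^t\omega_i$. Evaluating \eqref{eq:cut} at $x_{t-1}$ gives $\omega_t\le F(x_{t-1})-F(x_t)+2\tau$. Squaring the identity $p_t+g_t/\lambda=\beta_{t-1}p_{t-1}$ gives
\[
\omega_t=\frac{\|g_t\|^2}{2\lambda}+\frac\lambda2\big(\|p_t\|^2-\beta_{t-1}^2\|p_{t-1}\|^2\big).
\]
We sum both relations and use $p_0=0$ and $\beta_i\le1$. For $1\le t\le N$,
\begin{equation}\label{eq:energy}
\frac\lambda2\|p_t\|^2+\sum_{i=1}^t\frac{\|g_i\|^2}{2\lambda}\le W_t\le G+\sigma .
\end{equation}
The $\beta_t$ are nondecreasing and the $W_t$ are nonnegative. Summation by parts therefore gives
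\[
\sum_{t=1}^{N-1}\beta_t\omega_t\le\beta_{N-1}W_{N-1}\le G+\sigma .
\]

In step $t\ge1$ we have $D^*\le F(x_{t+1})+\|g_{t+1}\|^2/(2\lambda)$. By \eqref{eq:dual} and the acceptance of $x_t$, the step begins with $D\ge F(x_t)-2\tau-\beta_t\omega_t-\|g_t\|^2/(2\lambda)$. Hence
\[
E_t\le F(x_{t+1})-F(x_t)+2\tau+\beta_t\omega_t+\frac{\|g_t\|^2+\|g_{t+1}\|^2}{2\lambda}.
\]
Lemma~\ref{lem:epoch} gives $F(x_N)-F(x_1)\le G/4+\sigma$. The sum over $t\ge1$ is thus at most
\[
(G/4+\sigma)+\sigma+(G+\sigma)+2(G+\sigma)\le5(G+\sigma).
\]

In step $0$ we have $y_0=x_0$ and $D^*\le F(x_0)$, so $E_0\le\gamma(x_0)+\|g_0\|^2/(2\lambda)$. If $j=0$, then $\gamma(x_0)=\tau/2$, $\|g_0-\nabla F_0(\theta^0)\|^2\le\ell\tau$ and $\|\nabla F_0(\theta^0)\|^2\le6LG_0$. The bound follows from $\lambda\ge\ell$.

If $j\ge1$, then $x_0$ was accepted with a tolerance of at most $2\tau$, so $\gamma(x_0)\le4\tau$. Moreover $g_0=g'-2\ell(z^j-z^{j-1})$, where $g'$ is the last slope of epoch $j-1$. Put $X=G_{j-1}+\sigma_{j-1}$. By \eqref{eq:energy}, $\|g'\|^2\le2\lambda X$. By admissibility, strong convexity and Lemma~\ref{lem:epoch},
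\[
\|z^j-z^{j-1}\|^2\le2\|\theta^j-u^{j-1}\|^2+2\|\theta^{j-1}-u^{j-1}\|^2\le5X/\ell .
\]
Therefore $\|g_0\|^2/(2\lambda)\le2X+20X$.
\end{proof}

\begin{lemma}\label{lem:cost}
Define
\begin{equation}\label{eq:P}
P=\frac Mb+\sqrt{\frac{M\kappa}{b}},\qquad \bar K=P\sum_{j=0}^{J-1}\Big(1+\frac{G_j}{\sigma_j}\Big)+\frac Mb\log\kappa .
\end{equation}
The first $J\ge1$ epochs of an admissible schedule take $\mathcal O(\bar K)$ rounds. After initialization they use $\mathcal O((bd+M)\bar K\log(2M\kappa))$ uplink bits, reports included.
\end{lemma}
\begin{proof}
Put $\Gamma=N\sum_{j<J}(1+G_j/\sigma_j)$. By Lemma~\ref{lem:warm}, the values $2+E/\tau$ of all steps except the very first sum to $\mathcal O(\Gamma)$. The value for the first step is $\mathcal O(\kappa\Gamma)$. With $\xi=\log(2+E/\tau)$, summing over all steps gives
\[
\sum\xi=\mathcal O(\Gamma+\log\kappa),\qquad\sum\xi^2=\mathcal O(\Gamma+\log^2\kappa).
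\]
By Lemma~\ref{lem:step}, a step has $\mathcal O(\xi M/b)$ rounds, each of $\mathcal O((bd+M)(\xi+\log(M\kappa)))$ bits. Finally, $NM/b=\mathcal O(P)$, and initialization takes $\lceil M/b\rceil$ rounds.
\end{proof}
The bits of the $M$ initial uploads are given by \eqref{eq:bits} with $v=\nabla f_m(\theta^0)$.

\subsection{Convergence in the generally non-convex case}
\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and put $\sigma=\epsilon^2/(512\ell)$. Run GLIDE with $z^j=\theta^j$ and $\sigma_j=\sigma$ until the first epoch $j^*$ with $\ell\|\theta^{j^*+1}-\theta^{j^*}\|^2\le2\sigma$. Then freeze the anchor and run $I=\lceil2\log_2\kappa\rceil$ further epochs with $\sigma_{j^*+i}=2^{-i}\sigma$. The final model $\hat\theta$ satisfies $\|\nabla f(\hat\theta)\|\le\epsilon$. It is reached in
\begin{equation}\label{eq:main}
K=\mathcal O\left(\Big(\frac{M\ell}{b}+\sqrt{\frac{ML\ell}{b}}\Big)\frac{\Delta}{\epsilon^2}+P\log(2\kappa)\right)
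\end{equation}
rounds, each with at most $b$ uploads.
\end{theorem}
\begin{proof}
When $z^j=\theta^j$, Lemma~\ref{lem:epoch} gives
\begin{equation}\label{eq:desc}
f(\theta^{j+1})+\ell\|\theta^{j+1}-\theta^j\|^2\le f(\theta^j)-\frac34G_j+\sigma_j .
\end{equation}
Each epoch $j<j^*$ therefore lowers $f$ by at least $\frac34G_j+\sigma$. Also $G_{j^*}\le f(\theta^{j^*})-f^*\le\Delta$. Hence $j^*$ is finite and
\[
\sum_{j\le j^*}(1+G_j/\sigma)\le1+3\Delta/\sigma .
\]

Write $z=\theta^{j^*}$ and $u=u^{j^*}$. Lemma~\ref{lem:epoch} and strong convexity give $\|\theta^{j^*+1}-u\|\le\frac12\|z-u\|+\sqrt{2\sigma/\ell}$. The stopping test and the triangle inequality then give $\|z-u\|^2\le32\sigma/\ell$. Consequently
\[
\|\nabla f(u)\|=2\ell\|z-u\|\le\epsilon/2,\qquad G_{j^*+1}\le5\sigma .
\]
While the anchor is frozen, $G_{j+1}\le G_j/4+\sigma_j$. By induction, $G_{j^*+i}\le10\cdot2^{-i}\sigma$ for $1\le i\le I+1$. Thus $\|\hat\theta-u\|^2\le10\sigma/(\ell\kappa^2)$, and
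\[
\|\nabla f(\hat\theta)\|\le\frac\epsilon2+L\|\hat\theta-u\|\le\frac\epsilon2+\sqrt{10\sigma\ell}\le\epsilon .
\]
Each frozen epoch contributes at most $11$ to the sum in \eqref{eq:P}, so Lemma~\ref{lem:cost} gives \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor}
Let $\ell\Delta/\epsilon^2\ge\log(2\kappa)$ and $b=\lceil M/\kappa\rceil$. Then GLIDE finds an $\epsilon$-stationary point with
\[
\mathcal O\Big(\min\{L,\sqrt{ML\ell}\}\frac{\Delta}{\epsilon^2}\Big)\ \text{rounds}\qquad\text{and}\qquad
\mathcal O\Big(\big(M\ell+\sqrt{ML\ell}\big)\frac{\Delta}{\epsilon^2}\Big)\ \text{uploads}.
\]
\end{corollary}
\begin{proof}
Here $K=\mathcal O(P\ell\Delta/\epsilon^2)$. If $M\ge\kappa$, then $P\le2\kappa$ and $bP\le4M$. If $M<\kappa$, then $b=1$ and $P\le2\sqrt{M\kappa}$.
\end{proof}

\begin{remark}[Compared to AQUILA]
The worst-case round bound is never larger in order than that of \cite{aquila}, and it is smaller when $\kappa\gg M$. The upload bound improves on $ML\Delta/\epsilon^2$ by the factor $\min\{\kappa,\sqrt{M\kappa}\}$. At $\ell=L$ this factor is one, and Theorem~\ref{thm:lb} shows that no deterministic protocol does better there.
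\end{remark}

\subsection{Convergence under the Polyak-{\L}ojasiewicz condition}
\begin{assumption}\label{as3}
There is $\mu\in(0,L]$ such that $\|\nabla f(\theta)\|^2\ge2\mu(f(\theta)-f^*)$ for all $\theta$.
\end{assumption}
We may assume $\ell\ge\mu$. Otherwise replace $\ell_m$ by $\max\{\ell_m,\mu L_m/L\}$, after which $\mu\le\ell\le2\mu$.

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{as1}--\ref{as3} hold with $\ell\ge\mu$, and put $\nu=\mu/(20\ell)$. With $z^j=\theta^j$ and $\sigma_j=\nu(1-\nu)^j\Delta$, GLIDE satisfies $f(\theta^j)-f^*\le(1-\nu)^j\Delta$ for all $j$. For $\epsilon\le\Delta/2$, it reaches $f(\theta^j)-f^*\le\epsilon$ in
\[
K=\mathcal O\left(\Big(\frac{M\ell}{b}+\sqrt{\frac{ML\ell}{b}}\Big)\frac1\mu\log\frac\Delta\epsilon+\frac Mb\log\kappa\right)
\]
rounds, each with at most $b$ uploads.
\end{theorem}
\begin{proof}
Put $\delta_j=f(\theta^j)-f^*$. We have $\nabla f(u^j)=2\ell(\theta^j-u^j)$ and $\ell\|\theta^j-u^j\|^2\le2G_j$. Assumption~\ref{as3} at $u^j$ gives
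\[
\delta_j=G_j+\ell\|\theta^j-u^j\|^2+f(u^j)-f^*\le3G_j+\frac{4\ell}{\mu}G_j\le\frac{7\ell}{\mu}G_j .
\]
By \eqref{eq:desc}, $\delta_{j+1}\le(1-2\nu)\delta_j+\sigma_j$. Induction gives $\delta_j\le\sigma_j/\nu$, which is the first claim.

Take $J=\lceil\nu^{-1}\log(\Delta/\epsilon)\rceil$. We use \eqref{eq:desc} again, together with $1/\sigma_j-1/\sigma_{j-1}=\nu/\sigma_j$:
\[
\frac34\sum_{j<J}\frac{G_j}{\sigma_j}\le J+\sum_{j<J}\frac{\delta_j-\delta_{j+1}}{\sigma_j}\le J+\frac{\delta_0}{\sigma_0}+\sum_{j=1}^{J-1}\frac{\nu\delta_j}{\sigma_j}\le2J+\frac1\nu .
\]
Lemma~\ref{lem:cost} completes the proof.
\end{proof}

\begin{remark}[Compared to AQUILA and to random sampling]
Suppose every $f_m$ is convex, so that we may take $\ell=\mu$. With $b=\lceil M/\kappa\rceil$, GLIDE makes
\[
\mathcal O\big((M+\sqrt{ML/\mu})\log(\Delta/\epsilon)+M\log(L/\mu)\big)
\]
uploads. The worst-case bound from \cite{aquila} is $M(L/\mu)\log(\Delta/\epsilon)$. Our leading term is that of accelerated randomized methods. This does not contradict the deterministic lower bound of order $M\sqrt{L/\mu}\log(\Delta/\epsilon)$ in \cite{ws}, which counts local evaluations.
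\end{remark}

\section{Lower Bounds and Discussion}
\begin{definition}[Protocol]
A $(K,B,R)$-protocol starts at $\theta^0=0$, broadcasts at most $K$ points and outputs one more, all of norm at most $R$. Device $m$ observes $f_m$ and $\nabla f_m$ at every broadcast point, and nowhere else. In any adaptive order, the server may request report bits, at most $B$ in total, and uploads. A report bit is any binary function of what the device has observed and received. An upload may reveal all of it exactly.
\end{definition}
A device's own decision to skip is one report bit, so the model includes lazy aggregation with any trigger and any quantizer. GLIDE is such a protocol with $K$, $B$ and $R$ independent of $d$. For $K$ and $B$ this follows from the proof of Lemma~\ref{lem:cost}. For $R$, the accepted points are controlled by \eqref{eq:energy}, and every point broadcast in a step lies within $\sqrt{2E/\lambda}$ of the minimizer of \eqref{eq:sub}.

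\begin{theorem}\label{thm:lb}
Let $M\ge2$, $0<\ell\le L$ and $\ell\Delta/\epsilon^2\ge C$. Fix any $K,B,R$, and let $d$ be sufficiently large. Suppose a $(K,B,R)$-protocol makes at most $U$ uploads and outputs an $\epsilon$-stationary point on every instance satisfying Assumptions~\ref{as1} and~\ref{as2} with $L_m=L$ and $\ell_m=\ell$.
\begin{enumerate}
\item[(a)] If the protocol is deterministic, then $U\ge cM\ell\Delta/\epsilon^2$.
\item[(b)] If $\ell\le L/M$, then $U\ge c\sqrt{ML\ell}\,\Delta/\epsilon^2$. This also holds for randomized protocols that succeed with probability $2/3$.
\item[(c)] If the protocol is deterministic and $B=0$, then $U\ge cM\sqrt{L\ell}\,\Delta/\epsilon^2$.
\end{enumerate}
\end{theorem}
When $\ell>L/M$ we have $\sqrt{ML\ell}\le M\ell$. Parts (a) and (b) therefore match Corollary~\ref{cor} for every $\ell$.

The proof uses the chain functions of \cite{carmon1,carmon2}. Flattening the links, splitting chains between pairs of devices, and withholding a link from the devices that are asked first are ideas of \cite{ws}; see also \cite{zhougu,ekz}. The additional task here is to keep the reports from revealing the next link.

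\begin{proof}
Each hidden direction below is a standard basis vector taken from its own \emph{pool} of coordinates, and the pools are disjoint. Each construction has a radius $r_0>0$ that does not depend on $d$. A point \emph{touches} a coordinate if that entry has absolute value at least $r_0$. The broadcasts and the output of one run touch at most $Z=(K+1)R^2/r_0^2$ coordinates.

\emph{Part (a).} Fix two smooth nondecreasing functions $\psi$ and $\chi$. Let $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Let $\chi\ge0$, with $\chi'\ge1$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. For directions $e_t$ and $e_{m,t}$ from pool $t$, put $\xi_0=1$, $\xi_t=\ip{e_t}{x}$ and
\[
\Phi_m(x)=\sum_{t=1}^n\Big(-\psi(\xi_{t-1})\,\chi(\ip{e_{m,t}}{x})+\min\{\ip{e_{m,t}}{x}+\tfrac12,0\}^2\Big).
\]
For each $t$, at least half of the devices will have $e_{m,t}=e_t$.

Each coordinate occurs in at most two summands, so $\Phi_m$ is $C_0$-smooth for a universal $C_0$. Also $\Phi_m(0)\le0$ and $\Phi_m\ge-n\sup\chi$. Suppose $\xi_n<1$, and let $t$ be the first index with $\xi_t<1$. The derivative of $\Phi_m$ along $e_t$ is at most $0$ for every $m$, and at most $-1$ if $e_{m,t}=e_t$. So the mean of the $\Phi_m$ has gradient norm at least $\frac12$.

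Set $f_m(\theta)=\frac{\ell h^2}{C_0}\Phi_m(\theta/h)$ with $h=4C_0\epsilon/\ell$, $n=\lfloor c\ell\Delta/\epsilon^2\rfloor$ and $r_0=h/2$. This instance satisfies the assumptions, and $\|\nabla f\|\ge2\epsilon$ at every point that does not touch $e_n$.

The adversary works in stages $t=1,\dots,n$. In stage $t$ it deletes every touched coordinate from pools $t,\dots,n$. The summands after the $t$th then vanish near all points broadcast so far. The observations of device $m$ thus depend on the open choices only through $e_{m,t}$. The adversary answers as follows.
\begin{itemize}
\item If a device with $e_{m,t}$ still open sends a report bit, the adversary returns the majority value over pool $t$ and deletes the candidates that disagree.
\item If such a device uploads, the adversary fixes $e_{m,t}$ as any remaining candidate and deletes it from the pool.
\item Once $\lfloor M/2\rfloor$ distinct devices have uploaded in the stage, it fixes $e_t$ as a remaining candidate, gives it to all other devices, and begins the next stage.
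\end{itemize}
Pools only shrink, so all earlier answers remain valid. Pools of size at least $2^B(Z+M+1)$ never become empty. If $U<n\lfloor M/2\rfloor$, the protocol stops before stage $n$ ends. The adversary then completes each open stage with one candidate that the output does not touch, and the output fails.

\emph{The chain for (b) and (c).} Let $\Upsilon(s)=120\int_1^s\frac{v^2(v-1)}{1+v^2}\,dv$. For $a\in(0,1]$ and $\xi\in\mathbb R^{n+1}$, define
\[
H(\xi)=\frac{\sqrt a}{2}(\xi_1-1)^2+\frac12\sum_{t=2}^{n+1}(\xi_t-\xi_{t-1})^2+a\sum_{t=1}^n\Upsilon(\xi_t).
\]
We use the following facts from \cite[Lemmas 2 and 3]{carmon2}. The function $\Upsilon$ is nonnegative, $\Upsilon(0)\le10$, $\Upsilon'(0)=0$, and $\Upsilon'$ is Lipschitz. Moreover, $\|\nabla H(\xi)\|\ge a^{3/4}/4$ whenever $\xi_n=\xi_{n+1}=0$.

Let $S_\eta(s)=\operatorname{sign}(s)\max\{|s|-\eta,0\}$. Form $\tilde H$ by replacing each $\xi_t-\xi_{t-1}$ with $S_{2\eta}(\xi_t-\xi_{t-1})$ and each $\Upsilon(\xi_t)$ with $\Upsilon(S_\eta(\xi_t))$. The latter has derivative $\Upsilon'(S_\eta(\xi_t))$, so the gradient changes by $\mathcal O(\eta\sqrt n)$ uniformly. For small $\eta=\eta(a,n)$ we obtain
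\begin{equation}\label{eq:chain}
\tilde H\ge0,\qquad\tilde H(0)\le\sqrt a+10an,\qquad\|\nabla\tilde H(\xi)\|\ge a^{3/4}/8\ \text{ if }\ |\xi_n|,|\xi_{n+1}|<\eta .
\end{equation}
Call the $t$th squared term \emph{link} $t$. Any sum of distinct links is convex and $4$-smooth. Link $t\ge2$ vanishes where $|\xi_{t-1}|,|\xi_t|<\eta$, and $\Upsilon(S_\eta(\xi_t))$ is constant where $|\xi_t|<\eta$. Below we put $\xi_t=\ip{e_t}{\theta}/h$ for hidden directions $e_t$, multiply all functions by $Lh^2/8$, and take $r_0=\eta h$.

\emph{Part (b).} Take $\lfloor M/2\rfloor$ copies of $\tilde H$ with separate pools. Device $2i-1$ holds the odd links of copy $i$, and device $2i$ holds its even links. Every device holds $1/M$ times the $\Upsilon$-terms of all copies. With $a=cM\ell/L\le1$, each $f_m$ has curvature constants $\ell$ and $L$.

Suppose that, in at least half of the copies, a point touches neither $e_n$ nor $e_{n+1}$. By \eqref{eq:chain}, $\|\nabla f\|\ge cLha^{3/4}/\sqrt M$ at that point. This exceeds $\epsilon$ for $h=C\epsilon\sqrt M/(La^{3/4})$. The initial gap is at most
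\[
Lh^2(\sqrt a+10an)=\mathcal O\Big(\frac{\epsilon^2}{\ell}+n\epsilon^2\sqrt{\frac{M}{L\ell}}\Big),
\]
so we may take $n=\lfloor c\sqrt{L\ell/M}\,\Delta/\epsilon^2\rfloor\ge1$.

Draw the directions independently and uniformly from their pools, and fix the random seed of the protocol. In each copy, direction $t$ becomes \emph{resolved} when the holder of link $t$ uploads after all earlier directions are resolved. An upload resolves at most one direction. Call a run \emph{bad} if a broadcast or the output touches a direction that is unresolved at that time. Until a run turns bad, the observations revealed by an upload depend only on the broadcasts and on the directions resolved up to and including that upload.

Fix one direction $e$ and condition on all the others. Until $e$ is resolved or the run turns bad, the server's points are determined by the string of report bits. The first bad point can therefore touch $e$ while $e$ is unresolved only if $e$ lies in a fixed set of at most $2^BZ$ coordinates. With large enough pools, a union bound over the directions shows that the run is bad with probability below $\frac12$.

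If $U<n\lfloor M/2\rfloor/2$, at least half of the copies end with $e_n$ and $e_{n+1}$ unresolved. Every run that is not bad then fails. Averaging over the seed contradicts the success probability $2/3$.

\emph{Part (c).} Use one copy with $a=c\ell/L$. Each link is held by exactly $\lceil M/2\rceil$ devices, and every device holds $\lceil M/2\rceil/M$ times the $\Upsilon$-terms. Then $f$ is $\lceil M/2\rceil/M$ times the scaled $\tilde H$. The computation above allows $h=C\epsilon/(La^{3/4})$ and $n=\lfloor c\sqrt{L\ell}\,\Delta/\epsilon^2\rfloor$.

In stage $t$, the adversary withholds link $t$ from the first $\lfloor M/2\rfloor$ distinct devices that upload. It then gives the link to the others and fixes $e_t$ as a coordinate that has not been touched. The holders of link $t$ sent nothing during stage $t$, and the link vanishes near all broadcasts made before that stage. All answers are therefore consistent. If $U<n\lfloor M/2\rfloor$, the instance can be completed so that the output touches neither $e_n$ nor $e_{n+1}$. By \eqref{eq:chain}, the output fails.
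\end{proof}

\begin{remark}[Role of reports and of randomness]
Part (c) shows that the gain of GLIDE over deterministic acceleration requires reports. When $\ell\le L/M$, part (b) shows that randomization brings no further gain. When $\ell\gg L/M$, the randomized bound for PAGE in Table~\ref{tab} is smaller than ours, and part (a) shows that no deterministic protocol can match it.
\end{remark}

\section{Conclusions and Future Work}
Selecting devices by the gaps of their lower models preserves the worst-case round complexity of AQUILA and removes its assumption on quantization errors. It lowers the number of uploads to $\Theta((M\ell+\sqrt{ML\ell})\Delta/\epsilon^2)$, which is the optimal dimension-free order for deterministic protocols.

The method needs exact local losses and gradients and known curvature constants. Under the P{\L} condition it also needs $\mu$ and $\Delta$. We have not tested it experimentally. The lower bounds use a dimension exponential in the report budget and do not cover local steps between broadcasts. It remains open whether the logarithm in the bit cost can be removed, and whether \eqref{eq:main} is optimal for $\lceil M/\kappa\rceil\ll b\ll M$.

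\end{document}
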